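\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rea}{\mathbb{R}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The optimal local settling time of passivity-based controllers for fully actuated mechanical systems, up to absolute constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once the energy of a mechanical system has been shaped, a passivity-based controller is tuned by choosing damping and gyroscopic gains. We determine, up to absolute constants, the best local performance that this choice can deliver. We consider a fully actuated system with $n$ degrees of freedom, a nondegenerate energy minimum and arbitrary natural damping, under smooth, static, time-invariant passive velocity feedback. Let $\omega_1\le\dots\le\omega_n$ be the shaped natural frequencies, and let $\rho_1\ge\dots\ge\rho_n$ be the eigenvalues of the natural damping relative to the shaped stiffness. For $\varepsilon\le1/2$, the least time needed to reduce all small motions by the factor $\varepsilon$ in the energy norm is of order
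\[
\max\Big\{\frac1{\omega_1},\rho_1\Big\}+\frac1n\max\Big\{\max_k\frac{k}{\omega_k},\sum_k\rho_k\Big\}\ln\frac1\varepsilon .
\]
We construct one constant gain that attains this order for every $\varepsilon$. We also find the order of the best rate of convergence, both for an exact model and under relative model tolerances, and we show that the overshoot constant must grow exponentially with the rate. The constants in these estimates are large, but they depend neither on $n$ nor on the system.
\end{abstract}

\section{Introduction}
Passivity-based control (PBC) stabilizes a mechanical system by giving its energy a minimum at the desired configuration and then feeding back the velocities through a passive gain \cite{ortega,schaft}. The symmetric part of this gain injects damping, and its skew-symmetric part produces gyroscopic forces. No such gain can increase the energy, so it may be chosen purely for performance. Since both too little and too much damping give a slow response, there is a best achievable performance, and a designer would like to know it.

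Chan-Zheng, Borja and Scherpen \cite{chan} give tuning guidelines for this class of controllers. They estimate the rate of convergence, the overshoot and the stability margin with a Lyapunov function, and they give a sufficient condition for a nonoscillatory response. They leave open the local tuning of intrinsic gyroscopic forces, whose benefits are also studied in \cite{borja}. Their estimates concern a given gain, and do not tell how far that gain is from the best one.

Optimal rates have been studied in vibration theory. Modal damping cannot give a rate above the lowest natural frequency, and no damping matrix can give a rate above the geometric mean of the frequencies; see Freitas and Lancaster \cite{freitas}. The second bound ignores passivity. Already for two degrees of freedom, the symmetric damping that attains it is indefinite when the frequency ratio exceeds $3+\sqrt8$ \cite{agz}. For a stiffness $K$ and a damping $D$, the quantity $\tr(K^{-1}D)$ is known to obstruct gyroscopic stabilization \cite{kliem,damm}. Hao \cite{hao} proves that two trace conditions decide whether a stabilizing gyroscopic force exists, but does not optimize the rate.

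For first-order systems, where a skew-symmetric term may act on the whole state, the optimal rate is known \cite{crauel,lelievre,guillin}, and the overshoot constant can be brought arbitrarily close to one \cite{signorello}. These results do not carry over to PBC, because a velocity gain acts on only half of the state. To our knowledge, the best rate and the best settling time under passive velocity feedback have not been determined for general $n$, even in order of magnitude.

We solve both problems up to absolute constants, for small motions of fully actuated systems with a fixed shaped energy and static, time-invariant gains. The answer involves a delay $T_0$ and a time constant $\tau$, which are defined in \eqref{times} and satisfy $T_0/n\le\tau\le T_0$. The contributions are the following.
\begin{itemize}
\item[(i)] The optimal settling time to accuracy $\varepsilon\le1/2$ is of order $T_0+\tau\ln(1/\varepsilon)$, and the optimal rate is of order $1/\tau$ (Corollary~\ref{cor:main}). The natural damping need not be modal.
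\item[(ii)] A single constant gain attains these orders for all $\varepsilon$ (Theorem~\ref{thm:design}). This is the main result. The gain is given by explicit formulas and one contractive iteration.
\item[(iii)] For rates $a$ up to a fixed fraction of $1/\tau$, the least constant $C$ in a bound $Ce^{-at}$ is exponential in $aT_0$ (Corollary~\ref{cor:over}).
\item[(iv)] If inertia, damping and stiffness are known to a relative tolerance $\delta\le1/2$, the best guaranteed rate is of order $\min\{1/\tau,\ln(1/\delta)/T_0\}$ (Theorem~\ref{thm:robust}).
\end{itemize}
The constants are explicit but far apart. The results are therefore scaling laws, and they do not identify the exact optimum of a particular system.

Section~\ref{sec:prel} formulates the problem. Section~\ref{sec:limits} derives the limits, and Section~\ref{sec:design} attains them. Section~\ref{sec:robust} treats model tolerances, Section~\ref{sec:cases} gives two examples, and Section~\ref{sec:concl} concludes.

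\textbf{Notation}: We write $\sym A:=(A+A^\top)/2$ and use $\succeq$ for the semidefinite order. The Euclidean and spectral norms are denoted by $\norm{\cdot}$, and the Frobenius norm by $\norm{\cdot}_F$. The matrix $\Pi_k$ is the orthogonal projection onto the first $k$ coordinates; it is the identity if $k$ exceeds the dimension.

\section{Preliminaries and problem formulation}\label{sec:prel}
In this section, we introduce the closed loop, the performance indices, and the two quantities in which the results are expressed.

\subsection{The closed-loop system}
Consider the port-Hamiltonian system
\begin{equation}\label{plant}
\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH-\mathsf D(q,p)\nabla_pH+u,
\end{equation}
where $q,p,u\in\rea^n$, $H=\frac12p^\top\mathsf M^{-1}(q)p+U(q)$, $\mathsf M\succ0$, and $\mathsf D\succeq0$ is the natural damping. The controller is
\begin{equation}\label{control}
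u=\nabla U-\nabla U_d-\mathsf K_v(q,p)\dot q,\qquad \sym\mathsf K_v\succeq0 .
\end{equation}
The closed loop is again mechanical, with energy $H_d=\frac12p^\top\mathsf M^{-1}p+U_d$. In the notation of \cite{chan}, its damping is $D_d=\mathsf D+\sym\mathsf K_v$ and its gyroscopic matrix is $J_2=(\mathsf K_v^\top-\mathsf K_v)/2$.

\begin{assumption}\label{ass}
All functions in \eqref{plant}--\eqref{control} are smooth. The potential $U_d$ is given, with $U_d(q_\star)=0$, $\nabla U_d(q_\star)=0$ and $K:=\nabla^2U_d(q_\star)\succ0$.
\end{assumption}

This assumption holds throughout. Let $M$, $D$ and $K_v$ be the values of $\mathsf M$, $\mathsf D$ and $\mathsf K_v$ at $x_\star=(q_\star,0)$. Taking $q_\star=0$, the linearized closed loop is
\begin{equation}\label{lin}
M\ddot q+B\dot q+Kq=0,\qquad B:=D+K_v .
\end{equation}
Its poles are the roots of $\det P(s)$, where $P(s):=s^2M+sB+K$. We call $B\in\rea^{n\times n}$ \emph{admissible} if $\sym B\succeq D$. Every controller \eqref{control} gives an admissible $B$, and every admissible $B$ is realized by the constant gain $B-D$. If the controller is allowed to cancel the natural damping, the results apply with $D=0$.

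\subsection{Performance indices}
Let $E:=(q^\top Kq+\dot q^\top M\dot q)^{1/2}$ be the energy norm.

\begin{definition}
For an admissible $B$, let $\Phi_B(t)$ be the largest value of $E(t)/E(0)$ over the nonzero solutions of \eqref{lin}. The \emph{settling time} and the \emph{rate of convergence} are
\begin{align*}
T_\varepsilon(B)&:=\inf\{t\ge0:\Phi_B(t)\le\varepsilon\},\\
\alpha(B)&:=\min\{-\re\lambda:\det P(\lambda)=0\}.
\end{align*}
\end{definition}

By passivity, $\Phi_B$ is nonincreasing. Since a norm dominates the spectral radius, $\Phi_B(t)\ge e^{-\alpha(B)t}$. These indices describe the small motions of the nonlinear loop, because differentiability of its flow gives
\[
\Phi_B(t)^2=\limsup_{x(0)\to x_\star}\frac{H_d(x(t))}{H_d(x(0))}.
\]

\subsection{Two characteristic times}
Let $\nu_1^2\ge\dots\ge\nu_n^2$ be the eigenvalues of $K^{-1}M$, with $\nu_k>0$, so that $\omega_k=1/\nu_k$ are the natural frequencies. Let $\rho_1\ge\dots\ge\rho_n\ge0$ be the eigenvalues of $K^{-1}D$. Define
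\begin{equation}\label{times}
\begin{aligned}
T_0&:=\max\{\nu_1,\rho_1\},\\
\tau&:=\frac1n\max\Big\{\max_{1\le k\le n}k\nu_k,\ \sum_{k=1}^n\rho_k\Big\}.
\end{aligned}
\end{equation}
Then $T_0/n\le\tau\le T_0$.

A linear change of the coordinates $q$ acts on $M,D,K,B$ by congruence and preserves all these notions. Hence we take $K=I$ in the proofs. Measuring time in a unit $c$ replaces $(M,D,B)$ by $(M/c^2,D/c,B/c)$ and divides $T_0$, $\tau$ and $T_\varepsilon$ by $c$.

\subsection{Problem formulation}
Given $M$, $D$ and $K$, estimate $\inf_BT_\varepsilon(B)$ and $\sup_B\alpha(B)$ over the admissible $B$, with constants independent of all the data, and construct a gain that attains the estimates.

\section{Limits that hold for every gain}\label{sec:limits}
Passivity imposes two restrictions: one on the rate, and one on how soon the decay can begin.

\begin{theorem}\label{thm:limits}
Every admissible $B$ satisfies
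\begin{itemize}
\item[(i)] $\alpha(B)\le5/(2\tau)$;
\item[(ii)] $\Phi_B(t)>1/2$ for $0\le t<T_0/2$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), we may assume $\alpha:=\alpha(B)>0$. For $s>0$, we have $\sym P(s)\succeq I+sD+s^2M\succ0$. The Ostrowski--Taussky inequality \cite{horn} states that $\det A\ge\det\sym A$ for a real matrix with $\sym A\succ0$. The poles $\lambda_i$ have modulus at least $\alpha$, so
\[
\det(I+sD+s^2M)\le\det P(s)=\prod_{i=1}^{2n}\Big(1-\frac{s}{\lambda_i}\Big)\le e^{2ns/\alpha}.
\]
Letting $s\to0$ gives $\sum_k\rho_k\le2n/\alpha$. At $s=2/\nu_k$, the left side is at least $\det(I+s^2M)\ge5^k$. Hence $k\nu_k\le4n/(\alpha\ln5)\le5n/(2\alpha)$, and (i) follows.

For (ii), start from $q(0)=\psi$ and $\dot q(0)=0$, where $\norm\psi=1$. Then $\psi^\top q\le E\le1$. If $T_0=\nu_1$, choose $\psi$ with $M\succeq\nu_1^2\psi\psi^\top$. Then $\nu_1|\psi^\top\dot q|\le1$, so $E(t)\ge1-t/T_0$. If $T_0=\rho_1$, choose $\psi$ with $D\succeq\rho_1\psi\psi^\top$. The energy balance gives
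\[
2\rho_1\int_0^t(\psi^\top\dot q)^2\le1,
\]
so $E(t)\ge1-\sqrt{t/(2T_0)}$ by the Cauchy--Schwarz inequality. Both bounds exceed $1/2$ for $t<T_0/2$.
\end{proof}

\begin{remark}
The limit $s\to0$ above uses the same coefficient of $\det P$ as the trace condition of \cite{kliem,damm}. The delay $\nu_1$ is analogous to the lower bound on relaxation times in \cite{eberle}. Theorem~\ref{thm:limits} also covers damping injection through fewer actuators, since $B=D+GK_vG^\top$ is admissible for any input matrix $G$.
\end{remark}

\section{A tuning rule that attains the limits}\label{sec:design}
We now show that, up to absolute constants, there are no other restrictions. The parameter $\vartheta$ below equals $\tau$ for the fastest design. Larger values are used in Section~\ref{sec:robust}.

\begin{theorem}\label{thm:design}
For every $\vartheta\in[\tau,T_0]$ there is an admissible $B$ such that, for all $t\ge0$,
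\begin{equation}\label{envelope}
\Phi_B(t)\le\exp\Big(\frac{8T_0}{\vartheta}-\frac{t}{640\vartheta}\Big),\qquad
\alpha(B)\ge\frac1{320\vartheta}.
\end{equation}
Moreover,
\begin{equation}\label{size}
\sym B\succeq80\vartheta K,\qquad\norm{K^{-1/2}BK^{-1/2}}\le1760\,T_0 .
\end{equation}
\end{theorem}

The idea is to make the closed loop a cascade of two first-order systems. One of them has a prescribed, highly nonnormal matrix $Z$. Its eigenvalues are of order $1/\vartheta$, while $Z^{-1}$ is large enough to dominate the slow part of the inertia and all of the natural damping. In the other system, gyroscopic coupling transfers energy from the slow coordinates to the stiff ones, where it is dissipated quickly.

Until the end of the proof, we take $K=I$ and choose the unit of time so that $\vartheta=1/80$. We set
\[
\kappa:=T_0/\vartheta\in[1,n],\qquad d:=\lfloor n/2\rfloor,\qquad\beta:=1/6 .
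\]

\subsection{Diagonal bounds for the inertia and the damping}
The matrices $M$ and $D$ need not commute, but they have commuting upper bounds of comparable size. Put $\bar\nu_j:=\nu_{\lceil j/2\rceil}$ and $\bar\rho_j:=\rho_{\lceil j/2\rceil}$ for $1\le j\le n$. By \eqref{times} and $k\rho_k\le\sum_i\rho_i$,
\begin{equation}\label{bars}
\bar\nu_j,\ \bar\rho_j\le\min\Big\{T_0,\frac{2n\vartheta}{j}\Big\},\qquad\sum_{j=1}^n\bar\rho_j\le2n\vartheta .
\end{equation}

\begin{lemma}\label{lem:flag}
In a suitable orthonormal basis,
\[
M\preceq\bar M:=\diag(\bar\nu_j^2),\qquad D\preceq\bar D:=\diag(\bar\rho_j).
\]
\end{lemma}

\begin{proof}
List orthonormal eigenvectors of $M$ and of $D$ alternately, each in order of decreasing eigenvalue. Apply the Gram--Schmidt process, skipping dependent vectors. In the resulting basis, the projection $Q_k$ onto the first $k$ eigenvectors of $M$ satisfies $Q_k\preceq\Pi_{2k}$. With $\nu_{n+1}:=0$,
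\[
M=\sum_{k=1}^n(\nu_k^2-\nu_{k+1}^2)Q_k\preceq\sum_{k=1}^n(\nu_k^2-\nu_{k+1}^2)\Pi_{2k}=\bar M .
\]
The same argument applies to $D$.
\end{proof}

We work in this basis from now on.

\subsection{A dominating matrix with a single eigenvalue}
\begin{lemma}\label{lem:X}
There are $X\in\rea^{d\times d}$, $x_0\in[2,3]$ and an integer $\ell\in[1,2\kappa]$ such that
\begin{gather}
(X-x_0I)^\ell=0,\qquad\sym X\succeq0,\label{X1}\\
\norm{X^{-1}}\le1,\qquad\norm X\le3\ell,\label{X2}\\
\bar M\preceq\beta^2\diag(X^\top X,\ I_{n-d}),\label{X3}\\
\bar D\preceq\diag(I_d+X+X^\top,\ I_{n-d}).\label{X4}
\end{gather}
\end{lemma}

\begin{proof}
For $j>d$, \eqref{bars} gives $\bar\nu_j,\bar\rho_j\le4\vartheta<\beta$. This proves \eqref{X3} and \eqref{X4} on the last $n-d$ coordinates. If $n=1$, then $X$ is empty and we take $\ell=1$ and $x_0=2$. So let $d\ge1$.

\emph{Step 1: parallel chains.} Set $g:=\lceil d/\kappa\rceil$ and $\ell:=\lceil d/g\rceil$. Then $1\le g\le d$ and $\ell\le\lceil\kappa\rceil\le2\kappa$. Since $n/\kappa\ge1$, we also have $g\le\lceil n/(2\kappa)\rceil\le n/\kappa$, that is,
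\begin{equation}\label{gT}
gT_0\le n\vartheta .
\end{equation}
Let $N\in\rea^{d\times d}$ be a direct sum of $g$ nilpotent Jordan blocks whose sizes differ by at most one, and let $L:=(I-N)/2$. Then
\[
N^\ell=0,\quad\sym L\succeq0,\quad\norm L\le1,\quad\norm{L^{-1}}\le2\ell .
\]
After an orthogonal similarity applied to $N$ and $L$, we may assume $LL^\top=\diag(\sigma_j^2)$ with $0<\sigma_1\le\dots\le\sigma_d$.

A block of size $l$ contributes the singular values $\sin\frac{(2i-1)\pi}{4l+2}$, $i=1,\dots,l$. These are half the frequencies of a uniform fixed--free chain of $l$ unit masses and springs. Every block size satisfies
\[
4l+2\ge3(\lfloor d/g\rfloor+1)\ge3(d+1)/g\ge3n/(2g).
\]
Fix $j\le d$ and put $i=\lceil j/g\rceil$. At least $j$ singular values have index at most $i$ within their block, and $(2i-1)g\le3\max\{j,g\}$. Hence
\begin{equation}\label{sigma}
\sigma_j\le2\pi\max\{j,g\}/n .
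\end{equation}

\emph{Step 2: definition of $X$.} Put $c_k:=2\sigma_k(\bar\rho_k-\bar\rho_{k+1})\ge0$ and
\begin{equation}\label{defX}
X:=L^{-1}+\sum_{k=1}^dc_k(L+\sigma_kI)^{-1}.
\end{equation}
By \eqref{sigma}, summation by parts, \eqref{bars} and \eqref{gT},
\[
\sum_kc_k\le\frac{4\pi}{n}\Big(g\bar\rho_1+\sum_k\bar\rho_k\Big)\le12\pi\vartheta<\frac12 .
\]
The matrix $X$ is a polynomial in $N$ with constant term $x_0=2+\sum_kc_k/(\frac12+\sigma_k)\in[2,3]$. Each term of \eqref{defX} has a positive semidefinite symmetric part. This proves \eqref{X1}.

\emph{Step 3: the inertia.} Write $X=\Theta L^{-1}$, where
\[
\Theta=I+\sum_kc_k(I+\sigma_kL^{-1})^{-1}.
\]
Each inverse in this sum is a contraction with a positive semidefinite symmetric part. Thus $\sym\Theta\succeq I$ and $\norm\Theta\le3/2$. It follows that $\norm X\le3\ell$ and
\[
X^\top X\succeq(LL^\top)^{-1}=\diag(\sigma_j^{-2})\succeq I,
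\]
which proves \eqref{X2}. By \eqref{bars} and \eqref{gT}, $\bar\nu_j\le2n\vartheta/\max\{j,g\}$. So \eqref{sigma} gives $\bar\nu_j\sigma_j\le4\pi\vartheta<\beta$, which proves \eqref{X3}.

\emph{Step 4: the damping.} For $A=L+\sigma_kI$, we have $A+A^\top\succeq2\sigma_kI$ and $AA^\top\preceq2(LL^\top+\sigma_k^2I)$. Therefore
\begin{align*}
A^{-1}+A^{-\top}&\succeq2\sigma_k(AA^\top)^{-1}\\
&\succeq\sigma_k(LL^\top+\sigma_k^2I)^{-1}\succeq\Pi_k/(2\sigma_k).
\end{align*}
Summing with the weights $c_k$ gives
\[
X+X^\top\succeq\sum_{k=1}^d(\bar\rho_k-\bar\rho_{k+1})\Pi_k=\diag(\bar\rho_j-\bar\rho_{d+1})_{j\le d}.
\]
Since $\bar\rho_{d+1}<1$, this proves \eqref{X4}.
\end{proof}

Partition $\rea^n$ into blocks of sizes $d$, $d$ and $n-2d$. The last block is absent when $n$ is even. Define
\begin{equation}\label{defY}
Y:=\begin{bmatrix}I+X+X^\top&X^\top&0\\-X&I&0\\0&0&1\end{bmatrix},\qquad Z:=Y^{-1}.
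\end{equation}
By \eqref{X1} and \eqref{X4}, $\sym Y\succeq I$ and $\sym Y\succeq\bar D$. For $v=(v_1,v_2,v_3)$, it follows that
\[
\norm{Yv}^2\ge\norm v^2+\norm{(Y-I)v}^2\ge\norm v^2+\norm{Xv_1}^2 .
\]
Hence \eqref{X3} gives
\begin{equation}\label{MZ}
\bar M\preceq\beta^2Y^\top Y,\qquad\text{that is,}\qquad\norm{\bar M^{1/2}Z}\le\beta .
\end{equation}

\subsection{The gain}
The next lemma supplies coordinates in which the closed loop can be factored exactly.

\begin{lemma}\label{lem:V}
There is an invertible $V$ such that $\hat M:=V^\top MV$, $\hat D:=V^\top DV$ and $\hat K:=V^\top V$ satisfy
\begin{equation}\label{fixed}
\hat M\preceq\bar M,\qquad\hat D\preceq\bar D,\qquad\hat K=I-Z^\top\hat MZ .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the convex set of symmetric $\Sigma$ with $I/2\preceq\Sigma\preceq I$. Write $\Sigma=V^\top V$, where $V$ is lower triangular with positive diagonal. This Cholesky factor is unique and depends smoothly on $\Sigma$.

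Since $\Pi_kV=\Pi_kV\Pi_k$ and $\norm V\le1$, we have $V^\top\Pi_kV\preceq\Pi_k$. The matrices $\bar M$ and $\bar D$ are nonnegative combinations of the $\Pi_k$. Therefore
\[
V^\top MV\preceq V^\top\bar MV\preceq\bar M,\qquad V^\top DV\preceq\bar D .
\]
By \eqref{MZ}, $\norm{M^{1/2}VZ}\le\beta$. Hence
\[
\mathcal F(\Sigma):=I-Z^\top V^\top MVZ
\]
maps $\mathcal C$ into itself, and it suffices to find a fixed point.

Let a prime denote the derivative along a segment in $\mathcal C$. The matrix $W=V'V^{-1}$ is triangular and $W+W^\top=V^{-\top}\Sigma'V^{-1}$. Thus
\[
\norm{V'}_F\le\norm W_F\le\norm{W+W^\top}_F\le2\norm{\Sigma'}_F .
\]
Because $V'$ is lower triangular and $\bar\nu_j$ is nonincreasing, $\norm{\bar M^{1/2}V'\bar M^{-1/2}}_F\le\norm{V'}_F$. With $M\preceq\bar M$ and \eqref{MZ}, this gives $\norm{M^{1/2}V'Z}_F\le\beta\norm{V'}_F$. Consequently
\[
\norm{\mathcal F(\Sigma)'}_F\le2\beta^2\norm{V'}_F\le\tfrac19\norm{\Sigma'}_F ,
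\]
so $\mathcal F$ is a contraction of the closed set $\mathcal C$.
\end{proof}

The tuning rule is
\begin{equation}\label{gain}
\hat B:=Y+\hat MZ-Z^\top\hat M,\qquad B:=V^{-\top}\hat BV^{-1}.
\end{equation}
Since $\sym\hat B=\sym Y\succeq\bar D\succeq\hat D$, the matrix $B$ is admissible. By \eqref{fixed},
\[
s^2\hat M+s\hat B+\hat K=(s\hat M+Y-Z^\top\hat M)(sI+Z).
\]
In the coordinates $q=Vz$, the closed loop \eqref{lin} is therefore the cascade
\begin{equation}\label{cascade}
\hat M\dot w=-Yw+Z^\top\hat Mw,\qquad\dot z=-Zz+w .
\end{equation}

\subsection{Decay of the cascade}
We treat the first equation with the usual device of adding a cross term to the energy, as is done in \cite{chan}. Here the cross term pairs two blocks of momenta. Let $\mu:=(w^\top\hat Mw)^{1/2}$.

\begin{lemma}\label{lem:w}
Every solution of \eqref{cascade} satisfies
\[
\mu(t)^2\le\tfrac{37}{35}e^{-t/2}\mu(0)^2,\quad\int_0^\infty e^{t/2}\norm w^2dt\le\tfrac{37}{36}\mu(0)^2 .
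\]
\end{lemma}

\begin{proof}
Put $y:=\hat Mw$, $f:=Z^\top y$ and $R:=I+X+X^\top$. Let $\gamma:=(w^\top Yw)^{1/2}$, so that $\norm w\le\gamma$ and $\norm{R^{1/2}w_1}\le\gamma$. From $\hat M\preceq\bar M$, \eqref{X3} and \eqref{MZ}, we obtain
\begin{equation}\label{small}
\norm{(X^{-\top}y_1,y_2,y_3)}\le\beta\mu,\qquad\norm f\le\beta\mu .
\end{equation}
The first equation of \eqref{cascade} reads $\dot y=-Yw+f$. In particular,
\[
\dot y_1=-Rw_1-X^\top w_2+f_1,\qquad\dot y_2=Xw_1-w_2+f_2,
\]
and $\frac{d}{dt}\frac12\mu^2=-\gamma^2+w^\top f\le-\gamma^2+\beta\mu\gamma$.

Consider $\Psi:=y_1^\top X^{-1}y_2$. By \eqref{small}, $|\Psi|\le\beta^2\mu^2/2$. Its derivative is
\begin{align*}
\dot\Psi={}&(y_1^\top w_1-y_2^\top w_2)+(X^{-\top}y_1)^\top(f_2-w_2)\\
&-w_1^\top RX^{-1}y_2+f_1^\top X^{-1}y_2 .
\end{align*}
The first bracket equals $\mu^2-2y_2^\top w_2-y_3w_3$, which is at least $\mu^2-2\beta\mu\gamma$. By \eqref{X2},
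\[
X^{-\top}RX^{-1}=X^{-\top}X^{-1}+X^{-\top}+X^{-1}\preceq3I .
\]
So the other three terms are bounded in modulus by $\beta\mu(\beta\mu+\gamma)$, $2\beta\mu\gamma$ and $\beta^2\mu^2$, respectively. Hence
\[
\dot\Psi\ge(1-2\beta^2)\mu^2-5\beta\mu\gamma .
\]
Let $S:=\frac12\mu^2-\Psi$. Since $\beta=1/6$, we have $\frac{35}{72}\mu^2\le S\le\frac{37}{72}\mu^2$ and
\begin{align*}
\dot S&\le-\gamma^2-\tfrac{17}{18}\mu^2+\mu\gamma\\
&\le-\tfrac12\gamma^2-\tfrac49\mu^2\le-\tfrac12\norm w^2-\tfrac12S .
\end{align*}
Multiplying by $e^{t/2}$ and integrating proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
We first bound $e^{-Zt}$. In the coordinates $(v_1,v_1+v_2)$, the leading $2d\times2d$ block of $Y-I$ becomes
\[
\begin{bmatrix}X&X^\top\\0&X^\top\end{bmatrix}.
\]
By \eqref{X1}, on this block $(Z-\zeta I)^{2\ell}=0$, where $\zeta:=1/(1+x_0)\in[\frac14,\frac13]$. On the remaining block, $Z=1$. Moreover, $\sym Y\succeq I$ gives $\sym Z\succeq Z^\top Z$, that is, $\norm{Z-I/2}\le1/2$. Hence $\norm{Z-\zeta I}\le3/4$, and
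\[
\norm{e^{-Zt}}\le e^{-t/4}\sum_{i=0}^{2\ell-1}\frac{(3t/4)^i}{i!}\le6^{2\ell-1}e^{-t/8}.
\]
Variation of constants, the Cauchy--Schwarz inequality and Lemma~\ref{lem:w} now give
\[
\norm{z(t)}\le6^{2\ell-1}e^{-t/8}\Big(\norm{z(0)}+2\sqrt{\tfrac{37}{36}}\,\mu(0)\Big).
\]
Put $\eta^2:=\norm z^2+\mu^2$. Since $1+\frac{37}{9}+\frac{37}{35}<6.2$, we obtain
\[
\eta(t)^2\le6.2\cdot6^{4\ell-2}e^{-t/4}\eta(0)^2 .
\]
Using \eqref{fixed} and $\dot z=w-Zz$,
\[
E^2=z^\top\hat Kz+\dot z^\top\hat M\dot z=\eta^2-2f^\top z .
\]
By \eqref{small}, $\frac56\eta^2\le E^2\le\frac76\eta^2$. As $\ell\le2\kappa$, it follows that
\begin{equation}\label{scaled}
\Phi_B(t)\le3\cdot6^{2\ell-1}e^{-t/8}\le e^{8\kappa-t/8}.
\end{equation}
The eigenvalues of $Z$ are at least $1/4$, so Lemma~\ref{lem:w} and \eqref{cascade} also give $\alpha(B)\ge1/4$.

It remains to estimate the gain. We have $\sym B\succeq V^{-\top}V^{-1}\succeq I$. Furthermore, $\norm Y\le1+3\norm X\le10\ell$. By \eqref{MZ} and \eqref{fixed}, $\norm{\hat MZ}\le\beta^2\norm Y$ and $\norm{V^{-1}}^2\le36/35$. Hence $\norm B\le11\ell\le22\kappa$. Restoring the unit of time $80\vartheta$ gives \eqref{envelope} and \eqref{size}.
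\end{proof}

\subsection{Settling time, rate and overshoot}
Combining Theorem~\ref{thm:limits} with Theorem~\ref{thm:design} for $\vartheta=\tau$ solves the problem of Section~\ref{sec:prel}. All infima and suprema below are over admissible $B$.

\begin{corollary}\label{cor:main}
For $0<\varepsilon\le1/2$,
\[
\frac29\Big(T_0+\tau\ln\frac1\varepsilon\Big)\le\inf_BT_\varepsilon(B)\le640\Big(8T_0+\tau\ln\frac1\varepsilon\Big).
\]
Moreover,
\[
\frac1{320\tau}\le\sup_B\alpha(B)\le\frac5{2\tau}.
\]
One matrix $B$, independent of $\varepsilon$, satisfies both the upper bound on $T_\varepsilon$ and the lower bound on $\alpha$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:limits} gives $T_0\le2T_\varepsilon(B)$ and $\tau\ln(1/\varepsilon)\le\frac52T_\varepsilon(B)$. Adding these gives the lower bound on $T_\varepsilon$. The other bounds follow from Theorem~\ref{thm:limits}(i) and \eqref{envelope}.
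\end{proof}

The overshoot bound of \cite{chan} is proportional to the constant in an exponential estimate. The next result describes the best such constant.

\begin{corollary}\label{cor:over}
For $a>0$, let $C(a):=\inf_B\sup_{t\ge0}e^{at}\Phi_B(t)$. Then $C(a)\ge\frac12e^{aT_0/2}$. If $a\le1/(640\tau)$, then $C(a)\le e^{5120aT_0}$. If $a>5/(2\tau)$, then $C(a)=\infty$.
\end{corollary}

\begin{proof}
The first and last claims follow from Theorem~\ref{thm:limits}. For the second, use $\Phi_B\le1$ when $t\le5120T_0$, and \eqref{envelope} afterwards.
\end{proof}

\begin{remark}
Suppose that a Lyapunov function for \eqref{lin} lies between $k_1E^2$ and $k_2E^2$ and decays like $e^{-2at}$. By Corollary~\ref{cor:over}, $a\le\ln(4k_2/k_1)/T_0$. Thus a small perturbation of the total energy cannot certify rates of order $1/\tau$ when $\tau\ll T_0$.
\end{remark}

\begin{corollary}\label{cor:nonlinear}
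Let $B$ be given by Theorem~\ref{thm:design} with $\vartheta=\tau$, and use the constant gain $\mathsf K_v=B-D$ in \eqref{plant}--\eqref{control}. There is a neighborhood of $x_\star$ from which, for all $t\ge0$,
\[
\sqrt{H_d(x(t))}\le2\exp\Big(\frac{8T_0}{\tau}-\frac{t}{640\tau}\Big)\sqrt{H_d(x(0))}.
\]
\end{corollary}

\begin{proof}
Let $a=1/(640\tau)$. Since $\alpha(B)>a$, there is $t_1>0$ with $\Phi_B(t_1)<e^{-at_1}$. The component of a small sublevel set of $H_d$ that contains $x_\star$ is forward invariant. If the level is small enough, the nonlinear flow multiplies $\sqrt{H_d}$ there by at most $2\Phi_B(t)$ for $t\le t_1$, and by at most $e^{-at_1}$ at $t=t_1$. Iterate the second bound and apply \eqref{envelope} on the last interval.
\end{proof}

\section{On model tolerances}\label{sec:robust}
The rule \eqref{gain} creates multiple poles, which are sensitive to modeling errors. Such errors are unavoidable, especially in the natural damping \cite{chan}. We now determine how much of the optimal rate can be kept.

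For $0<\delta\le1/2$, consider all symmetric $\tilde M,\tilde D,\tilde K$ such that
\[
(1-\delta)M\preceq\tilde M\preceq(1+\delta)M,
\]
and likewise for $\tilde D$ and $\tilde K$. Let $\alpha_\delta(K_v)$ be the smallest rate of convergence of
\[
\tilde P(s):=s^2\tilde M+s(\tilde D+K_v)+\tilde K
\]
over this set.

\begin{theorem}\label{thm:robust}
For $0<\delta\le1/2$, let $a_\delta:=\min\{1/\tau,\ \ln(1/\delta)/T_0\}$. Then
\[
\frac{a_\delta}{17000}\le\sup_{\sym K_v\succeq0}\alpha_\delta(K_v)\le180\,a_\delta .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $0<a<\alpha_\delta(K_v)$. By Theorem~\ref{thm:limits}, $a\le5/(2\tau)$. It remains to bound $r:=a/\ln(1/\delta)$ by $180/T_0$.

Choose $\psi$ as in the proof of Theorem~\ref{thm:limits}, and put $v:=P(s)^{-1}\psi$ and $h(s):=\psi^\top v$. Then $h(0)=1$, $\bar h=v^*Pv$ and $\norm v\ge|h|$. For $\re s>0$,
\[
|h|/|s|\ge\re(v^*Pv/s)\ge\re(1/s)|h|^2,
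\]
so $|h(s)|\le|s|/\re s$. At $s_0:=3/T_0$, the choice of $\psi$ gives $h=v^\top Pv\ge4h^2$, so $|h(s_0)|\le1/4$.

The stiffness $I+\theta\psi\psi^\top$ is within tolerance for real $|\theta|\le\delta$, and
\[
\det(P+\theta\psi\psi^\top)=(1+\theta h)\det P .
\]
Hence $\delta h$ is analytic on $\re s\ge-a$ and omits $(-\infty,-1]\cup[1,\infty)$ there. Following the conformal mapping approach to gain margins \cite{khargonekar}, define
\[
\varphi:=\frac{h}{1+\chi},\qquad\chi:=\sqrt{1-\delta^2h^2},\qquad\re\chi>0 .
\]
Then $|\varphi|\le|h|$ and $\frac12\le\varphi(0)\le1$. Since $\delta^2\varphi^2=(1-\chi)/(1+\chi)$, we also have $|\varphi|<1/\delta$.

The function $F(s):=(\varphi(s)-\varphi(0))/s$ is bounded and analytic on $\re s\ge-a$. It satisfies $|F|\le2/r$ for $\re s\ge r$, and
\[
|F|\le\frac{2}{a\delta}\le\frac2r\,\delta^{-2}\qquad\text{for }\re s=-a .
\]
Apply Hadamard's three-lines theorem to the strip between these lines. At a point of $[0,r]$, the weight of the left line is at most $r/a=1/\ln(1/\delta)$. Hence $|F(s)|\le2e^2/r$ for all real $s\ge0$. On the other hand, $|F(s_0)|\ge T_0/12$. Thus $r\le24e^2/T_0<180/T_0$.

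\emph{Lower bound.} Suppose first that $\ln(1/\delta)<13$, and take $K_v=4T_0I$. Testing $\tilde P(s)$ with a unit null vector gives $ms^2+bs+k=0$, where
\[
0<m\le\tfrac32T_0^2,\quad4T_0\le b\le\tfrac{11}2T_0,\quad\tfrac12\le k\le\tfrac32 .
\]
The roots are real and at most $-k/b\le-1/(11T_0)$. Hence $\alpha_\delta(K_v)\ge a_\delta/143$.

Now let $\ln(1/\delta)\ge13$. Take $K_v=B-D$ from Theorem~\ref{thm:design}, with
\[
\vartheta:=\max\{\tau,\ 13T_0/\ln(1/\delta)\}\in[\tau,T_0].
\]
We use the units of Section~\ref{sec:design}, in which $T_0=\kappa/80$. Note that $\delta e^{13\kappa}\le1$. The matrix $\tilde B:=\tilde D+K_v$ satisfies $\sym\tilde B\succeq\frac12\sym B\succeq\frac12I$ and $\norm{\tilde B}\le23\kappa$.

Suppose that $\tilde P(s)v=0$ with $\norm v=1$ and $\re s\ge-1/16$. Then $s\ne0$ and $ms+b+k/s=0$, where $m=v^*\tilde Mv$, $b=v^*\tilde Bv$ and $k=v^*\tilde Kv\le3/2$. If $|s|\ge1$, this equation gives $m+k/|s|^2\le26\kappa/|s|$. Its real part then gives
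\[
\frac12\le\re b=-\re s\,\Big(m+\frac{k}{|s|^2}\Big)\le\frac{26\kappa}{16|s|}.
\]
So $|s|\le4\kappa$ in every case, and
\[
\norm{\tilde P(s)-P(s)}\le\delta(1+|s|T_0+|s|^2T_0^2)\le2\delta\kappa^4 .
\]
Let $Q(t)$ be the matrix solution of \eqref{lin} with $Q(0)=I$ and $\dot Q(0)=0$. Then $\norm{Q(t)}\le\Phi_B(t)$, and the Laplace transform gives
\[
P(s)^{-1}=I-s\int_0^\infty e^{-st}Q(t)\,dt .
\]
By \eqref{scaled}, $\norm{P(s)^{-1}}\le1+16|s|e^{8\kappa}\le65\kappa e^{8\kappa}$. Since $130\kappa^5<e^{5\kappa}$ for $\kappa\ge1$,
\[
\norm{P(s)^{-1}}\,\norm{\tilde P(s)-P(s)}<\delta e^{13\kappa}\le1 .
\]
This contradicts the singularity of $\tilde P(s)$. In the original units, therefore, $\alpha_\delta(K_v)\ge1/(1280\vartheta)\ge a_\delta/17000$.
\end{proof}

\begin{remark}
Until the limit $1/\tau$ is reached, the best guaranteed rate is proportional, up to constants, to the number of correct digits in the model. The upper bound needs only one uncertain spring.
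\end{remark}

\section{Case studies}\label{sec:cases}
We evaluate the results on two families of models.

\subsection{A flexible structure}
Consider $n$ fully actuated modes with $\omega_k=k^2\omega_1$, as for a simply supported beam. If $D=0$, then $T_0=1/\omega_1$ and $\tau=1/(n\omega_1)$. Modal damping gives a rate of at most $\omega_1$, and the geometric-mean bound of \cite{freitas} is of order $n^2\omega_1$. By Corollary~\ref{cor:main}, the passive optimum lies between them and is of order $n\omega_1$.

Now add Rayleigh damping $D=c_MM+c_KK$, with $c_M,c_K\ge0$. Then $\rho_k=c_M/\omega_k^2+c_K$, and $\tau$ is of order
\[
c_K+\frac1n\Big(\frac1{\omega_1}+\frac{c_M}{\omega_1^2}\Big).
\]
The effect of viscous friction can thus be shared among the $n$ modes. Material damping instead limits the rate to order $1/c_K$, however many modes are actuated.

\subsection{A system that needs gyroscopic forces}
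Suppose that $\rho_1\ge2\nu_1$ and that $B$ is symmetric and admissible. The classical overdamping argument \cite{duffin} applies. Take $K=I$ and a unit eigenvector $\psi$ of $D$ for $\rho_1$. Then
\[
\psi^\top P(-2/\rho_1)\psi\le4\nu_1^2/\rho_1^2-2+1\le0 .
\]
Since $P(0)\succ0$, the symmetric matrix $P(s)$ is singular for some $s\in[-2/\rho_1,0)$. Hence $\alpha(B)\le2/T_0$.

For example, let $K=I$, $M=\diag(1,2^{-2},\dots,n^{-2})$ and $D=\diag(2,0,\dots,0)$. Then $T_0=2$ and $\tau=2/n$. Damping injection alone gives a rate of at most $1$, while \eqref{gain} gives at least $n/640$. Theorem~\ref{thm:design} is therefore false without gyroscopic forces, whatever constants are used.

\section{Concluding remarks and future work}\label{sec:concl}
For small motions of a fully actuated system with a given shaped energy, two numbers govern the speed that static passive velocity feedback can achieve. The delay $T_0$ is set by the slowest direction, and no gain removes it. The time constant $\tau$ depends on all the modes and can be $n$ times smaller. Up to absolute constants, these numbers determine the best settling time, the best rate, and the best rate that survives a given model tolerance.

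The constants have not been optimized, and for small $n$ the rule \eqref{gain} need not improve on modal damping. Finding sharp constants remains open. So does the corresponding problem for underactuated damping injection, where Theorem~\ref{thm:limits} still holds but the placement of the actuators must enter the answer.

\end{document}
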